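# Gradient Descent Attains the Optimal Approximation Rate of Shallow Networks for Functions with Creases and Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that plain gradient descent turns a two-layer ReLU network into an order-optimal adaptive approximation, in every dimension $d$. The targets, defined on the sphere, are sums of a regular function and finitely many creases or jumps along unknown hyperplanes. From random initialization, a network of width $n$ reaches the error $O(n^{-1/2-3/(2d)})$ in polynomially many steps. When the regular part is not linear, this is within a constant factor of the best network of that width. Linear methods are limited to $n^{-3/(2d)}$ by one crease and to $n^{-1/(2d)}$ by one jump. All parameters share one constant step size, and no noise, regularization or projection is used. The default initialization scale suffices for continuous targets when $d\ge4$, and a polynomially large scale suffices in general. The proof rests on a dilation identity for the Gram operator.

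**Keywords:** shallow neural networks; adaptive approximation; gradient descent; Gram operator; Pohozaev identity.

## 1 Introduction

The advantage of a neural network over a fixed basis is that its neurons can be placed where the target needs them. Approximation theory shows that good placements exist, but not that training finds them. Zhang, Zhao, Zhong and Zhou [21] asked whether optimal approximations can be attained by training. They identified the Gram operator of ReLU neurons with an inverse power of the Laplacian, of order $d+3$, and proved in one dimension that high frequencies are learned slowly. From this analysis and their experiments they argued that a trained two-layer network is in practice no stronger than a linear method, both for rapid changes and for fast oscillations.

We consider the sharpest rapid changes, creases and jumps, at finite width, and ask three questions:

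- What error does gradient descent reach with $n$ neurons?
- How does it compare with the best network and the best linear method?
- How many steps are needed?

For these targets, training is optimal up to a constant and its cost is polynomial. The reason is the same spectral decay that causes the ill-conditioning. Contracting the neurons near a singularity toward it moves their residual to higher frequencies, which the Gram operator weights less. An unresolved singularity therefore produces a descent direction. This direction is short and involves few neurons, so the others remain spread out and approximate the regular part.

### 1.1 Literature review

Barron [3] separated networks from linear methods. Siegel and Xu [17] found the sharp orders on the variation-norm ball: $n^{-1/2-3/(2d)}$ for networks and $n^{-3/(2d)}$ for linear spaces. The first order is attained by the orthogonal greedy algorithm [18], which performs a global search at each step. Fixed neurons attain it on $H^{(d+3)/2}$ [11], a space that excludes creases and jumps.

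Approximation rates for gradient-trained networks were proved by Gentile and Welper [9] and Welper [19]. They use a tangent-kernel argument, which cannot give adaptive rates. In one dimension, Welper [20] proved adaptive bounds at sufficiently resolved critical points, and Marion and Berthier [13] analyzed two-timescale training for piecewise constant targets. Chizat, Colombo, Colombo and Fernández-Real [5] obtained local convergence rates at infinite width for regular targets.

For targets that are themselves finite networks, Zhou, Ge and Jin [23] proved local convergence with positive weights. Other recovery results use regularization [1, 4, 22]. Our targets are in general not representable at any finite width, and those with jumps have infinite variation norm.

We use several known ideas: Pohozaev's dilation argument [15], Łojasiewicz's bound on the length of a trajectory [12], sampling inequalities [10, 14], and test functions that detect a neuron near each target direction [23].

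### 1.2 Contributions

- We prove that gradient descent reaches the order $n^{-1/2-3/(2d)}$, with no logarithmic loss, in polynomially many steps (Theorem 3.1). The error bound does not depend on the singularities, whose number may grow as a small power of $n$.
- A matching lower bound holds for each target whose regular part is not linear, with no restriction on the weights. Training is therefore optimal up to a constant (Corollary 3.2).
- The main tool is a gradient inequality that allows weights of either sign and arbitrary clustering of neurons (Proposition 3.6).

Section 2 describes the Gram operator and proves the lower bounds. Section 3 analyzes training, and Section 4 discusses the scope of the results. The appendices contain the weighted and sampling inequalities.

## 2 Gram operator and limits of approximation

Give $\mathbb S^d\subset\mathbb R^{d+1}$ its uniform probability measure, with $L^2$ norm $\|\cdot\|$. Let $\sigma(t)=\max(t,0)$, and let $\mathcal H_n$ be the set of networks

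$$h(x)=\lambda\Big(\sum_{i=1}^n a_i\sigma(z_i\cdot x)+v\cdot x\Big).\tag{2.1}$$

The fixed scale $\lambda\ge1$, as in [6], affects training but not $\mathcal H_n$.

**Definition 2.1.** For $Q\ge2$, the class $\mathcal F_Q$ consists of the functions

$$f(x)=\int\sigma(\theta\cdot x)\rho(\theta)\,d\theta+\zeta_0\cdot x+\sum_{k=1}^K(\zeta_k\cdot x)\mathbf 1_{\{\omega_k\cdot x>0\}}$$

with the following properties.

- The function $\rho$ is even, and $K,\|\rho\|_\infty,|\zeta_0|\le Q$.
- The points $\pm\omega_k\in\mathbb S^d$ are at mutual distance at least $1/Q$.
- For $k\ge1$ we have $1/Q\le|\zeta_k|\le Q$. Writing $\zeta_k=c_k\omega_k+p_k$ with $p_k\perp\omega_k$, either $p_k=0$ (a *crease*) or $|p_k|\ge1/Q$ (a *jump*).

A crease is the function $c_k\sigma(\omega_k\cdot x)$, and a jump is discontinuous. By (2.3) below, the integral term can be any smooth even function. The odd part of a network (2.1) is always linear, so the same restriction on $f$ is necessary.

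Constants $c,C$ depend only on $d$. We write $A\lesssim B$ for $A\le CB$, and $A\preceq B$ for $A\le Q^CB$. Put $s=(d+3)/2$.

### 2.1 The auxiliary function

For a network with all $z_i\ne0$, set

$$\theta_i=z_i/|z_i|,\qquad m_i=\lambda a_i|z_i|,\qquad e=h-f,\qquad\varepsilon=\|e\|.$$

The analogue of the auxiliary function of [21] is $w(z)=\int e(x)\sigma(z\cdot x)\,dx$. On the sphere, $w(\theta)=u(\theta)+b\cdot\theta$, where $u$ is even and $b=\frac12\int e(x)x\,dx$.

Define even distributions by their action on even $C^1$ functions:

$$\langle\mu,\varphi\rangle=\sum_im_i\varphi(\theta_i),\qquad
\langle\nu_k,\varphi\rangle=c_k\varphi(\omega_k)+p_k\cdot\nabla\varphi(\omega_k),\qquad
\xi=\mu-\rho-\sum_k\nu_k.$$

Test functions, cutoffs and vector fields defined near a point are always extended by antipodal symmetry. With this notation,

$$\langle f,e\rangle=\int\rho w+\sum_k\langle\nu_k,u\rangle+\Big(2\zeta_0+\sum_{k\ge1}\zeta_k\Big)\cdot b.\tag{2.2}$$

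Let $\mathcal T_d$ be the operator on $\mathbb S^d$ with kernel $\frac12|\theta\cdot x|$. The even part of $e$ is $\mathcal T_d\xi$, and $u=\mathcal T_d^2\xi$. On spherical harmonics of even degree $j$, the eigenvalue of $\mathcal T_d$ has absolute value

$$C_d\,\frac{|\Gamma((j-1)/2)|}{\Gamma((j+d+2)/2)}\asymp(1+j)^{-s};\tag{2.3}$$

see [2, Appendix D]. Hence, for even $\varphi$,

$$\|w\|_{H^s}\lesssim\varepsilon,\qquad|\langle\xi,\varphi\rangle|\lesssim\varepsilon\|\varphi\|_{H^s}.\tag{2.4}$$

Raising the dimension makes the inverse Gram operator the square of a differential operator. Let $D$ be the smallest integer with $D\ge\max(d,5)$ and $D\equiv1\pmod4$. Put $q=(D+3)/2$, and regard $\mathbb S^d$ as a great subsphere of $\mathbb S^D$. Both $H^s(\mathbb S^d)$ and $H^q(\mathbb S^D)$ embed in $C^{1,1/2}$.

**Lemma 2.2.** There are an elliptic differential operator $P$ of order $q$ on $\mathbb S^D$, depending only on $d$, and an even function $U$, such that $U=u$ and $\nabla U=\nabla u$ on $\mathbb S^d$. Moreover, for even $\varphi\in H^q$,

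$$\langle\xi,\varphi\rangle=\int PU\,P\varphi,\qquad\|P\varphi\|\asymp\|\varphi\|_{H^q},\qquad\|PU\|\le\varepsilon.\tag{2.5}$$

*Proof.* The kernel of $(d+1)\mathcal T_d^2$ is $\frac14\mathbb E|\theta\cdot g||\theta'\cdot g|$, with $g$ standard Gaussian. This depends only on the angle between $\theta$ and $\theta'$, and not on $d$. Thus $U=\frac{D+1}{d+1}\mathcal T_D^2\xi$ restricts to $u$. Its gradient on $\mathbb S^d$ is tangent to $\mathbb S^d$, by reflection symmetry.

By (2.3), $\mathcal T_D^{-2}$ acts in even degree $j$ as a constant times $\prod_{l=0}^{q-1}(j-1+2l)^2$. The integer $q$ is even, and $-\Delta$ has eigenvalue $j(j+D-1)$. Pairing the factors $l$ and $q-1-l$ gives $P^2U=\xi$ for

$$P=c\prod_{l=0}^{q/2-1}\big(-\Delta+(2l-1)(D-2l)\big).$$

No factor $j-1+2l$ vanishes for even $j$, which gives the norm equivalence. Finally, $\|PU\|^2=\langle\xi,u\rangle=\|\mathcal T_d\xi\|^2\le\varepsilon^2$. ∎

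We will use the following test functions. Take normal coordinates $y$ at $\omega_k$, and a smooth function $0\le\phi\le1$ supported in the open unit ball and equal to one near zero. Set

$$\varphi_{k,r}(y)=\phi(y/r)\ \text{ for a crease},\qquad
\varphi_{k,r}(y)=\frac{p_k\cdot y}{|p_k|r}\,\phi(y/r)\ \text{ for a jump}.\tag{2.6}$$

Then $|\varphi_{k,r}|\le1$, and its norm in $H^s(\mathbb S^d)$ or $H^q(\mathbb S^D)$ is $O(r^{-3/2})$. The value $|\langle\nu_k,\varphi_{k,r}\rangle|$ is $|c_k|$ for a crease and $|p_k|/r$ for a jump.

### 2.2 Lower bounds

The following benchmarks come from classical bump and averaging arguments.

**Theorem 2.3.** Fix $f\in\mathcal F_Q$, and let $n$ be sufficiently large.

1. If $\rho\ne0$, then $\inf_{h\in\mathcal H_n}\|h-f\|\ge c(\rho)\,n^{-1/2-3/(2d)}$, with $c(\rho)>0$.
2. Let the $\theta_i$ be independent and uniform, and let $V$ be spanned by the linear functions and all functions $(\zeta\cdot x)\mathbf 1_{\{\theta_i\cdot x>0\}}$. With probability at least $0.99$, $\operatorname{dist}(f,V)\succeq n^{-3/(2d)}$ if $f$ has a crease, and $\operatorname{dist}(f,V)\succeq n^{-1/(2d)}$ if $f$ has a jump.
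3. Every $n$-dimensional subspace of $L^2$ is at distance $\gtrsim n^{-3/(2d)}$ from some single crease with $|\zeta|=1$, and at distance $\gtrsim n^{-1/(2d)}$ from some single jump with $|\zeta|=1$.

The space $V$ contains both the random feature model and the linearization of the network in all its parameters.

*Proof.* (1) Identify $\mathbb S^d$ radially with the boundary of $[-1,1]^{d+1}$, and choose a face on which $\rho\ne0$. Divide it into equal cubes $B$ of side $l\asymp(Mn)^{-1/d}$, each carrying a rescaled copy $\phi_B$ of a fixed bump. As $l\to0$, the sum $\sum_B|\int\rho\phi_B|$ tends to a positive multiple of the integral of $|\rho|$ over the face. This is clear for continuous $\rho$, and follows in general by density in $L^1$.

Discard the cubes containing any $\pm\theta_i$ or $\pm\omega_k$. They contribute $O(\|\rho\|_\infty/M)$ to the sum. For large $M=M(\rho)$, a signed sum $\varphi$ of the remaining bumps therefore satisfies $|\langle\xi,\varphi\rangle|=|\int\rho\varphi|\ge c(\rho)$. Interpolation between integer Sobolev norms gives $\|\varphi\|_{H^s}\lesssim l^{-s}$. Apply (2.4).

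(2) Fix a singularity of each kind that is present. With probability at least $0.99$, no $\pm\theta_i$ is within $r=cn^{-1/d}$ of either. The even part of an element of $V$ is $\mathcal T_d$ applied to a distribution supported on $\{\pm\theta_i\}$. Test (2.4) with (2.6), noting that $|\int\rho\varphi_{k,r}|\lesssim Qr^d$.

(3) Rotate a crease, or a jump with $\zeta\perp\omega$, uniformly at random. By (2.3), the second-moment operator of the resulting function has eigenvalues $\asymp j^{-2s}$, respectively $\asymp j^{2-2s}$, in even degree $j\ge2$. The multiplicities are $\asymp j^{d-1}$. The mean squared distance to an $n$-dimensional space is at least the sum of all but the $n$ largest eigenvalues. That sum is $\gtrsim n^{-3/d}$, respectively $\gtrsim n^{-1/d}$. ∎

## 3 Learning dynamics

Let $\mathcal L=\frac12\|h-f\|^2$, and run gradient descent on all parameters:

$$(a,v,z)_{t+1}=(a,v,z)_t-\tau\nabla\mathcal L.$$

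Initially the $z_i$ are independent and uniform on $\mathbb S^d$, $v=0$, and the $a_i$ are arbitrary subject to $|a_i|\le1/(\lambda\sqrt n)$.

**Theorem 3.1.** For every $d\ge1$ there are $c_0,C>0$ such that the following holds for $Q\ge2$ and $n\ge Q^C$, with probability at least $1-1/n$, simultaneously for all $f\in\mathcal F_Q$. Suppose that $0<\tau\le c_0/(\lambda^2n)$ and

$$\lambda\ge\lambda_0:=\begin{cases}1,&f\text{ has no jump and }d\ge4,\\ n^{1/d},&f\text{ has no jump and }d\le3,\\ n^C,&f\text{ has a jump.}\end{cases}$$

Then there is a first time $T<\infty$ at which

$$\|h_T-f\|\le\varepsilon_*:=C\|\rho\|_\infty\,n^{-\frac12-\frac3{2d}}+n^{-3}.$$

The error is nonincreasing up to that time, and

$$\|h_t-f\|^2\le\frac{Q^C(\log n)^{2d+8}}{\tau t},\qquad1\le t\le T.\tag{3.1}$$

Together with Theorem 2.3(1), this gives our main conclusion.

**Corollary 3.2.** Fix $f\in\mathcal F_Q$ with $\rho\ne0$, and take $\lambda=\lambda_0$ and $\tau=c_0/(\lambda^2n)$. For all large $n$, with probability at least $1-1/n$,

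$$\|h_T-f\|\le C(\rho)\inf_{h\in\mathcal H_n}\|h-f\|,\qquad T\le n^{C}.$$

If $f$ has no jump, then $T=O_f\big(n^{2+3/d}(\log n)^{2d+8}\big)$.

The proof shows that at each step, either the gradient is large or the step shrinks the outer weights to first order. Both alternatives limit the length of the trajectory. From now on $n\ge Q^C$, with $C$ chosen last.

### 3.1 Mathematical setup

Write $G=|\nabla\mathcal L|$ and $A=|(a,v)|$. Direct differentiation gives

$$\partial_{a_i}\mathcal L=\lambda|z_i|w(\theta_i),\qquad\nabla_{z_i}\mathcal L=\lambda a_i\nabla w(\theta_i),\qquad\nabla_v\mathcal L=2\lambda b.$$

In particular, $(a,v)\cdot\nabla_{a,v}\mathcal L=\langle h,e\rangle$. If all $|z_i|\ge1/2$, then

$$\begin{gathered}|b|\le G/\lambda,\qquad\Big(\sum_iw(\theta_i)^2\Big)^{1/2}\le2G/\lambda,\qquad|u(\theta_i)|\le3G/\lambda,\\
|m_i||\nabla u(\theta_i)|\le|z_i||\nabla_{z_i}\mathcal L|+|m_i||b|.\end{gathered}\tag{3.2}$$

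The next lemma, proved in Appendix B, is the only place where the proof of Theorem 3.1 uses randomness.

**Lemma 3.3.** With probability at least $1-1/n$, the following holds for all nonzero $z_1,\dots,z_n$ and all $\delta$ with

$$\max\Big\{(\log n/n)^{1/d},\ \big(|z-z(0)|^2/n\big)^{1/(d+2)}\Big\}\le\delta\le c.$$

Every cap of radius $r\ge\delta$ contains $O(nr^d)$ of the $\theta_i$. For $F\in H^s(\mathbb S^d)$ and $S^2=\sum_iF(\theta_i)^2$,

$$\|F\|_\infty\lesssim\delta^{3/2}\|F\|_{H^s}+S,\qquad
\|F\|_{L^1}\lesssim\big(n^{-s/d}+\delta^{d+3/2}\big)\|F\|_{H^s}+\delta^{1/2}S.$$

Apply this to $w$, using (2.4) and (3.2), and interpolate between $C^0$ and $C^{1,1/2}$. We obtain

$$\|w\|_\infty\lesssim\delta^{3/2}\varepsilon+G/\lambda,\qquad\|\nabla w\|_\infty\lesssim\delta^{1/2}\varepsilon+G/(\lambda\delta),\tag{3.3}$$

$$\|w\|_{L^1}\lesssim\big(n^{-s/d}+\delta^{d+3/2}\big)\varepsilon+\delta^{1/2}G/\lambda.\tag{3.4}$$

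### 3.2 A dilation identity

Use normal coordinates $y$ on $\mathbb S^D$ at $\omega_k$. Put $B_r=\{|y|<r\}$ and $R_0=Q^{-6}$, and define the local energy

$$E_k^2=\frac{\varepsilon^2}K+\sum_{j=2}^q\int_{B_{R_0}}|y|^{2(j-q)}|\nabla^jU|^2.$$

**Lemma 3.4.** We have $\sum_kE_k^2\lesssim\varepsilon^2$ and $\|PU\|_{L^2(B_{R_0})}\lesssim E_k$. For $r\le R_0$,

$$|\nabla U(y)-\nabla U(y')|\lesssim r^{1/2}E_k,\qquad y,y'\in B_r.\tag{3.5}$$

*Proof.* Apply Lemma A.1 to the set $\{\pm\omega_k\}$. Its weights are at least $1/2$ at distances up to $R_0$, so it bounds the terms with $j<q$. The terms with $j=q$ are integrals over disjoint balls. This proves the first claim.

Next, we have

$$|U|+|\nabla U|\lesssim\varepsilon\le R_0^{-1/2}E_k.\tag{3.6}$$

This controls the terms of order zero and one, both in $P$ and in the passage to coordinate derivatives. The second claim follows. Since $q-1>D/2$, the scaled Sobolev–Poincaré inequality bounds the left side of (3.5) by

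$$C\sum_{j=2}^qr^{j-1-D/2}\|\partial^jU\|_{L^2(B_r)}\lesssim r^{1/2}E_k.\qquad∎$$

Fix a smooth function $\psi_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For $r>0$ and $J\ge1$, define

$$R=e^Jr,\qquad\psi=\psi_0\Big(\frac{\log(|y|/r)}J\Big),\qquad\chi=\psi^2,\qquad Y=y\cdot\partial_y,\qquad X=\chi Y.\tag{3.7}$$

**Lemma 3.5.** Suppose that $R\le\min(R_0,1/J)$, $|U(\omega_k)|\lesssim r^{3/2}E_k$, and $|\nabla U(\omega_k)|\lesssim r^{1/2}E_k$. Then $XU\in H^q$, and for $\beta\in\{0,1\}$,

$$\langle\xi,XU-\beta\chi U\rangle\ge c\|\psi U\|_{H^q}^2-CE_k^2/J.$$

*Proof.* Since $X$ vanishes at $\omega_k$, the distribution $X\xi$ has order at most one, and so belongs to $H^{-q}$. Hence $P^2(XU)=X\xi+[P^2,X]U\in H^{-q}$. Ellipticity gives $XU\in H^q$, and then $X(PU)\in L^2$. By (2.5) and an integration by parts, justified by Friedrichs' lemma,

$$\langle\xi,XU\rangle=-\frac12\int(\operatorname{div}X)|PU|^2+\int PU\,\big(\chi[P,Y]U+[P,\chi]YU\big).$$

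On the support of $X$, we have $\operatorname{div}X=D\chi+O(1/J)$.

For a smooth coefficient $g$, $[g\partial^\alpha,Y]=(|\alpha|g-Yg)\partial^\alpha$. Therefore $[P,Y]=qP+P'$, where $P'$ has bounded coefficients and those of order $q$ are $O(|y|)$. The definition of $E_k$ and (3.6) give $\|P'U\|_{L^2(B_R)}\lesssim RE_k$.

For $j\ge1$, the $j$th derivatives of $\psi$ and $\chi$ are $O(J^{-1}|y|^{-j})$, and they are supported in $r\le|y|\le R$. Consequently,

$$\|[P,\chi]YU\|+\|[P,\chi]U\|+\|[P,\psi]U\|
\lesssim\frac1J\sum_{j=0}^q\big\||y|^{j-q}\nabla^jU\big\|_{L^2(B_R\setminus B_r)}\lesssim\frac{E_k}J.$$

For $j=0,1$, the last step uses (A.1) and the hypotheses at $\omega_k$.

Since $q-D/2=3/2$, these estimates yield

$$\langle\xi,XU-\beta\chi U\rangle=\Big(\frac32-\beta\Big)\|\psi PU\|^2+O(E_k^2/J).$$

Finally, $\|\psi U\|_{H^q}\lesssim\|P(\psi U)\|\le\|\psi PU\|+CE_k/J$. ∎

The choice $\beta=0$ corresponds to moving neurons at fixed weights, which preserves a crease. The choice $\beta=1$ also rescales the weights, so as to preserve a jump.

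### 3.3 The gradient inequality

Set $\alpha_k=2/3$ for a crease and $\alpha_k=2$ for a jump. At error $\varepsilon$, the relevant length scale near $\omega_k$ is $\varepsilon^{\alpha_k}$. Given $\gamma$ and $\delta$, call $k$ *active* if $\varepsilon^{\alpha_k}\le\delta/\gamma$. Define

$$I=\{i:\theta_i\text{ is within }\delta/\gamma^2\text{ of some }\pm\omega_k\},\qquad\Xi=\sum_{i\in I}|m_i||\nabla u(\theta_i)|.$$

**Proposition 3.6.** There are $C_1,C_2$, depending only on $d$, such that the following holds with $\gamma=Q^{-C_1}$. Assume that:

1. all $|z_i|\ge1/2$, $\varepsilon\ge n^{-3}$, and (3.3) holds with $1/n\le\delta\le\gamma^3$;
2. $G/\lambda\le\gamma\varepsilon^2$ and $|\int\rho w|\le\varepsilon^2/4$;
3. $\varepsilon^{\alpha_k}\Xi\le\gamma\varepsilon^2$ for every active $k$;
4. if $f$ has a jump, then $\lambda\ge n^{C_2}$, $G\le n^3$, and all $|z_i|\le2$.

Then $\langle h,e\rangle\ge\varepsilon^2/2$.

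*Proof.* Since $\langle h,e\rangle=\varepsilon^2+\langle f,e\rangle$, it suffices to bound (2.2) by $\varepsilon^2/2$. We choose $J=J(d)$ first, then $C_1$, then $C_2$. In this proof, constants in $\lesssim$ are independent of $J$ and $\gamma$. Those in $\preceq$ may depend on $J$, but not on $\gamma$.

The last term of (2.2) is $\preceq\gamma\varepsilon^2$. By (3.3), the inactive terms total $\preceq\gamma^{1/2}\varepsilon^2$. For a jump we use here that $G/(\lambda\delta)\le n^4/\lambda\le\gamma\varepsilon^2$. It remains to prove

$$\sum_{k\text{ active}}|\langle\nu_k,U\rangle|\le\varepsilon^2/8.\tag{3.8}$$

*Step 1: a neuron near each active singularity.* Let $\kappa_k=|c_k|$ for a crease and $\kappa_k=|p_k|$ for a jump. For a large $C_0=C_0(d)$, put

$$r_k=(C_0E_k/\kappa_k)^{\alpha_k},\qquad M_k=E_kr_k^{-3/2}.$$

Define $R_k,\psi_k,\chi_k,X_k$ by (3.7) with $r=r_k$. We have $\varepsilon^{\alpha_k}\preceq r_k\le R_k\preceq\varepsilon^{\alpha_k}$. Hence $R_k\le\delta/\gamma^2\le\gamma$ when $C_1$ is large.

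The test function $\varphi=\varphi_{k,r_k}$ satisfies

$$|\langle\nu_k,\varphi\rangle|=C_0M_k,\qquad|\langle\xi,\varphi\rangle|\le CM_k,\qquad\Big|\int\rho\varphi\Big|\le CQr_k^d\le M_k.$$

The second bound follows from (2.5) and Lemma 3.4, and the third from $M_k\ge1/(C_0Q)$. Taking $C_0=C+2$, we find that the neurons within $r_k$ of $\pm\omega_k$ have $\sum|m_i|\ge M_k$. At one of them, say $\theta=\pm\theta_i\in B_{r_k}$,

$$|\nabla U(\theta)|\le\Xi/M_k\preceq\gamma r_k^{1/2}E_k,\qquad|U(\theta)|\le3G/\lambda\preceq\gamma r_k^{3/2}E_k.\tag{3.9}$$

The first estimate uses assumption 3. The second uses assumption 2 for a crease. For a jump it uses assumption 4 and $r_k^{3/2}E_k\succeq\varepsilon^4\ge n^{-12}$.

By (3.5) and (3.9), Lemma 3.5 applies at $\omega_k$. Also, $U=\psi_kU$ on $B_{r_k}$, and $|c_k|r_k^{3/2}+|p_k|r_k^{1/2}\lesssim E_k$. Expanding $\psi_kU\in C^{1,1/2}$ about $\theta$ gives

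$$|\langle\nu_k,U\rangle|\lesssim E_k\big(\|\psi_kU\|_{H^q}+\gamma^{1/2}E_k\big).\tag{3.10}$$

*Step 2: testing with the dilation.* Let $\beta_k=0$ for a crease and $\beta_k=1$ for a jump, and put $\varphi_k=X_kU-\beta_k\chi_kU$. At $\omega_k$ we have $X_kU=0$ and $\nabla(X_kU)=\nabla U$. Therefore

$$|\langle\nu_k,\varphi_k\rangle|=\beta_k|c_kU(\omega_k)|\preceq r_kE_k^2\le\gamma E_k^2.$$

The other $\nu_l$ vanish on $\varphi_k$. By (3.5) and (3.9), $|\varphi_k|\lesssim R_k^{3/2}E_k$, so

$$\Big|\int\rho\varphi_k\Big|\preceq R_k^dE_k^2/M_k\preceq\gamma E_k^2.$$

Assumption 3 gives $|\langle\mu,X_kU\rangle|\le R_k\Xi\preceq\gamma\varepsilon^2$. Sum Lemma 3.5 over the active $k$, and write $\bar\chi=\sum_k\beta_k\chi_k$. We obtain

$$c\sum_k\|\psi_kU\|_{H^q}^2\le\big(C/J+Q^C\gamma\big)\varepsilon^2-\langle\mu,\bar\chi U\rangle.\tag{3.11}$$

*Step 3: large cancelling weights.* We claim that

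$$\langle\mu,\bar\chi U\rangle\ge-C\varepsilon^2/J.\tag{3.12}$$

We may assume that some jump is active, so that $\varepsilon\le1$ and assumption 4 applies. The values $U(\theta_i)$ are tiny, but colliding neurons can have very large weights. We show that their contribution has a favorable sign.

Let $Z=\{\pm\theta_i:|m_i|\ge\sqrt\lambda\}$. By (3.2), $|U|+|\nabla U|\lesssim n^3\lambda^{-1/2}$ on $Z$. Apply Lemma A.2 with $g=\lambda^{-1/4}$, taking $\Psi=0$ if $Z$ is empty. For large $C_2$, it gives a cutoff $0\le\Psi\le1$, equal to one near $Z$, with $\|[P,\Psi]U\|\lesssim\varepsilon/J$.

The function $V=\Psi U$ thus satisfies $\|V\|_{H^q}\lesssim\varepsilon$. It is supported within $4n^2e^{2J}g$ of $Z$. The embedding in $C^{1,1/2}$, followed by interpolation between $L^2$ and $H^q$, gives

$$\|V\|_{C^1}\lesssim\lambda^{-1/10},\qquad\|V\|_{H^{q-1}}\lesssim\lambda^{-1/(10q)}.$$

By (2.5),

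$$\begin{aligned}\langle\mu,\bar\chi U\rangle={}&\int\bar\chi\Psi|PU|^2+\int\bar\chi\,PU\,[P,\Psi]U+\int PU\,[P,\bar\chi]V\\&+\Big\langle\rho+\sum_l\nu_l,\ \bar\chi V\Big\rangle+\langle\mu,\bar\chi(1-\Psi)U\rangle.\end{aligned}$$

The first term is nonnegative, and the second is $O(\varepsilon^2/J)$. Since $r_k\ge n^{-7}$, the third is $O(n^{7q}\lambda^{-1/(10q)})$. The fourth is $O(Q^2\lambda^{-1/10})$, because $\bar\chi$ is constant near each $\omega_l$. The fifth involves only weights $|m_i|<\sqrt\lambda$, and is at most $3n^4\lambda^{-1/2}$ in absolute value. For large $C_2$, the last three terms are smaller than $n^{-7}\le\varepsilon^2/J$. This proves (3.12).

Combining (3.10)–(3.12) with Cauchy–Schwarz and $\sum_kE_k^2\lesssim\varepsilon^2$ gives

$$\sum_{k\text{ active}}|\langle\nu_k,U\rangle|\lesssim\big(J^{-1/2}+Q^C\gamma^{1/2}\big)\varepsilon^2.$$

Choosing $J$ and then $C_1$ large proves (3.8). ∎

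### 3.4 Proof of Theorem 3.1

Work on the event of Lemma 3.3, and fix $\gamma$ as above. Constants in $\preceq$ may now depend on $C_1$. Let $\ell_t=\tau\sum_{t'<t}G_{t'}$ be the length of the trajectory, and define

$$\ell_*=\max(\lambda^{-1},n^{-1/d}),\qquad\delta_*=(\ell_*^2/n)^{1/(d+2)},$$

$$\Lambda_t=(\log n)^2+\ell_t/\ell_*,\qquad\delta_t=\delta_*\Lambda_t^{2/(d+2)}.$$

Note that $n^{-1/d}\le\delta_*\le n^{-1/(d+2)}$ and $A_t\le\ell_*\Lambda_t$.

Put $\bar\Lambda=Q^{C_3}(\log n)^{d+4}$, with $C_3$ chosen in Step 4. Let $T'\le\infty$ be the first time at which $\varepsilon_t\le\varepsilon_*$ or $\Lambda_t>\bar\Lambda$. The condition $n\ge Q^C$ allows us to absorb fixed powers of $Q$ and $\bar\Lambda$ into any fixed positive power of $n$.

*Step 1: descent.* We show by induction that, for $t<T'$,

$$\tfrac12\le|z_i|^2-a_i^2\le2,\qquad\tau G_t^2\le\varepsilon_t^2-\varepsilon_{t+1}^2.\tag{3.13}$$

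Initially $\varepsilon_0^2\le2n$. Within distance $1/4$ of the current iterate, the derivative of $h\in L^2$ with respect to the parameters has norm $O(\lambda\sqrt n)$. Thus $\tau G_t\le1/4$ for small $c_0$.

For fixed $e$, we have $|\nabla w|\le\|e\|_\infty$ and $|\nabla w(z)-\nabla w(z')|\lesssim\|e\|_\infty|z-z'|/|z|$. Also $\|e\|_\infty\lesssim\lambda\bar\Lambda\sqrt n+Q^2$ and $|a_i|\lesssim|z_i|$. Hence $\nabla\mathcal L$ has Lipschitz constant $O(\lambda^2n)$ along the step. This gives the second inequality of (3.13) for small $c_0$. Summing it over the steps taken so far,

$$\sum\tau^2G_t^2\le2n\tau\le\frac1{4\lambda^2}.\tag{3.14}$$

Since $z_i\cdot\nabla_{z_i}\mathcal L=a_i\partial_{a_i}\mathcal L$, one step changes $|z_i|^2-a_i^2$ by at most $\tau^2G_t^2$. Its initial value lies in $[1-1/n,1]$, so (3.14) continues the induction.

*Step 2: the neurons remain spread out.* For $t<T'$, Lemma 3.3 applies with $\delta=\delta_t\le\gamma^3$. Moreover, $\delta_t^{d+3/2}\le n^{-s/d}$. Indeed, if $\lambda\ge n^{1/d}$, then $\delta_*=n^{-1/d}$. If $d\ge4$, we use instead

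$$\frac{2d+3}{d+2}>\frac{d+3}d.$$

Therefore (3.4) becomes

$$\|w\|_{L^1}\lesssim n^{-s/d}\varepsilon+\delta_t^{1/2}G/\lambda.\tag{3.15}$$

Let $W=\sum_{i\in I}|z_i|^2\le2|I|+A^2$. Since $|I|\preceq n\delta_t^d$ and $A\le\ell_*/\delta_*$,

$$\sqrt{W_t}\preceq(\ell_*/\delta_*)\,\Lambda_t^{d/(d+2)}.\tag{3.16}$$

*Step 3: three types of steps.* At every $t<T'$, at least one of the following holds:

- **(I)** $\langle h,e\rangle\ge\varepsilon^2/2$, and hence $AG\ge\varepsilon^2/2$.
- **(II)** $\ell_*G\ge\gamma\varepsilon^2$.
- **(III)** For some $\alpha\in\{2/3,2\}$, both $\varepsilon^\alpha\le\delta_t/\gamma$ and $\varepsilon^\alpha\sqrt W\,G\ge\gamma\varepsilon^2/4$.

Suppose that (I) and (II) fail. Then $G/\lambda\le\gamma\varepsilon^2$ and $G\le n^3$. By (3.15) and $\varepsilon>\varepsilon_*$, also $|\int\rho w|\le\varepsilon^2/4$. If $f$ has a jump, then $A\le1$, so $|z_i|\le2$. Assumption 3 of Proposition 3.6 must therefore fail: $\varepsilon^{\alpha_k}\Xi>\gamma\varepsilon^2$ for some active $k$. By (3.2),

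$$\Xi\le\sqrt W\,G+\lambda A\sqrt W\,|b|.$$

If $A\le1$, the right side is at most $2\sqrt W\,G$, and (III) follows.

If $A>1$, then $\lambda\le\bar\Lambda$. So $f$ has no jump, and $\alpha_k=2/3$. We have $|b|\le\varepsilon^2$, while (3.15) gives $|b|\lesssim\|w\|_{L^1}\lesssim\delta_t^2\varepsilon+\delta_t^{1/2}G/\lambda$. Since $\min(\varepsilon^2,\delta^2\varepsilon)\le(\delta\varepsilon)^{4/3}$,

$$|b|\lesssim\delta_t^{4/3}\varepsilon^{4/3}+\delta_t^{1/2}G/\lambda.$$

By (3.16), both $\lambda A\sqrt W\delta_t^{4/3}$ and $A\delta_t^{1/2}$ are $\preceq\bar\Lambda^C\delta_*^{1/3}$. Thus $\Xi\le2\sqrt W\,G+\gamma\varepsilon^{4/3}/2$, and (III) follows again.

*Step 4: the length of the trajectory.* Assign one type to each step, together with an exponent $\alpha$ in type (III). For finite $t\le T'$, split $\ell_t=\ell_t^{\rm I}+\ell_t^{\rm II}+\ell_t^{\rm III}$ accordingly. By (3.13),

$$\tau G_t\le\frac{\varepsilon_t^2-\varepsilon_{t+1}^2}{G_t},\qquad
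\sum_{t<T'}\frac{\varepsilon_t^2-\varepsilon_{t+1}^2}{\varepsilon_t^2}\le1+\log(2n^7).\tag{3.17}$$

Hence $\ell_t^{\rm II}\preceq\ell_*\log n$.

Let $t_\alpha$ be the first step of type (III) with exponent $\alpha$, if there is one. Comparison with an integral gives

$$\sum_{t_\alpha\le t<T'}\varepsilon_t^{\alpha-2}(\varepsilon_t^2-\varepsilon_{t+1}^2)\le3\varepsilon_{t_\alpha}^\alpha\preceq\delta_*\Lambda_{t_\alpha}^{2/(d+2)}.$$

Let $\Lambda_t'$ be the largest $\Lambda_{t_\alpha}$ with $t_\alpha<t$, or zero if there is none. By (3.16),

$$\ell_t^{\rm III}\preceq\ell_*\,\Lambda_t^{d/(d+2)}(\Lambda_t')^{2/(d+2)}.$$

At a step of type (I),

$$A_{t+1}^2\le A_t^2-2\tau\langle h,e\rangle+\tau^2G_t^2\le A_t^2+\tau^2G_t^2.$$

At any other step, $A$ increases by at most $\tau G_t$. Using (3.14) and $A_0\le1/\lambda$, we get $A_t\le2/\lambda+\ell_t^{\rm II}+\ell_t^{\rm III}$. By (3.17), $\ell_t^{\rm I}\lesssim(\log n)\max_{t'<t}A_{t'}$. Adding the three bounds,

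$$\Lambda_t\preceq(\log n)^2+(\log n)\,\Lambda_t^{d/(d+2)}(\Lambda_t')^{2/(d+2)},$$

and therefore

$$\Lambda_t\preceq(\log n)^2+(\log n)^{(d+2)/2}\Lambda_t'.$$

There are at most two times $t_\alpha$. Apply this inequality at the earlier one, then at the later one, and then at $t$. The result is $\Lambda_t\preceq(\log n)^{d+4}$, with a constant independent of $C_3$. For large $C_3$, the threshold $\bar\Lambda$ is never crossed, so $T'=T$.

*Step 5: the number of steps.* In type (I), $A\le\ell_*\bar\Lambda$. In type (III), (3.16) gives $\varepsilon^\alpha\sqrt W\preceq\ell_*\bar\Lambda$. Since $\ell_*\le1$, every step before $T$ satisfies $G_t\succeq\varepsilon_t^2/\bar\Lambda$. By (3.13),

$$\varepsilon_{t+1}^{-2}-\varepsilon_t^{-2}\ge\tau G_t^2/\varepsilon_t^4\succeq\tau/\bar\Lambda^2.$$

Summation proves (3.1), and shows that $T$ is finite. ∎

## 4 Further discussions

Rapid changes and fast oscillations behave differently under training. A crease or jump is resolved far below the initial spacing of the neurons. An oscillation below that spacing can remain invisible. For example, let $a(0)=0$ and $f=\mathcal T_d^{-1}\varphi$, where $\varphi$ is an even smooth bump supported away from the initial directions. Then the initial gradient vanishes, and the network never moves. The difficulty with oscillations described in [21] therefore persists, although trained networks are not limited to linear rates.

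Our results concern the population loss on the sphere in exact arithmetic, and the dependence of the constants on $d$ is not tracked. The singularities lie on hyperplanes and have linear amplitudes. Curved interfaces, and fractional singularities such as $|\omega\cdot x|^\alpha$, are not covered. We also do not know whether $\lambda=1$ suffices for jumps, or for creases when $d\le3$.

## Appendix A Weighted inequalities

Take normal coordinates on $\mathbb S^D$, radii $0<r<R\le1$, and a nonincreasing radial weight $0\le\pi\le1$. For $V\in H^q$,

$$\sum_{j=0}^1\int_{B_R\setminus B_r}\pi|y|^{2(j-q)}|\nabla^jV|^2\lesssim\int_{B_R}\pi|y|^{2(2-q)}|\nabla^2V|^2+\frac{|\nabla V(0)|^2}r+\frac{|V(0)|^2}{r^3}.\tag{A.1}$$

To prove this, expand along geodesics. The Taylor polynomial of degree one gives the last two terms, since $2q-D=3$. The remainder in $\nabla^jV$ is at most $|y|^{2-j}\int_0^1|\nabla^2V(ty)|\,dt$. By Minkowski's inequality and the monotonicity of $\pi$, it is controlled by the first term on the right, because $\int_0^1t^{q-2-D/2}dt=2$.

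We also use the Fefferman–Phong inequality [8, 16], transferred to the sphere by a partition of unity. It states that if $0<2k<D$, $p>1$, and $\Phi\ge0$ satisfies

$$\Big(\frac1{|B|}\int_B\Phi^p\Big)^{1/p}\le r^{-2k}$$

for every ball $B$ of radius $r$, then $\int\Phi|F|^2\le C(D,k,p)\|F\|_{H^k}^2$.

For a finite set $Z\subset\mathbb S^D$ and $\vartheta\in Z$, let $d_\vartheta(y)=|y-\vartheta|$ be the Euclidean distance. Define

$$\pi_\vartheta(y)=\Big[\sum_{\vartheta'\in Z}\big(1+|\vartheta-\vartheta'|/d_\vartheta(y)\big)^{-1/2}\Big]^{-1}.$$

This weight is at most one, and is nonincreasing in $d_\vartheta$.

**Lemma A.1.** For $2\le j\le q-1$, with a constant independent of $Z$,

$$\sum_{\vartheta\in Z}\int\pi_\vartheta\,d_\vartheta^{2(j-q)}|\nabla^jV|^2\lesssim\|V\|_{H^q}^2.$$

*Proof.* Put $k=q-j$, so that $2\le2k\le D-1$, and let $\Phi=\sum_\vartheta\pi_\vartheta d_\vartheta^{-2k}$. Fix a ball $B$ of radius $r$. If $N$ points of $Z$ lie in $2B$, each of them satisfies $\pi_\vartheta\le N^{-1}(7r/d_\vartheta)^{1/2}$ on $B$. If $N_l$ points lie in $2^{l+1}B\setminus2^lB$, where $l\ge1$, each of them satisfies $\pi_\vartheta\le3/N_l$ on $B$. Hence, on $B$,

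$$\Phi\lesssim r^{-2k}+\frac{r^{1/2}}N\sum_{\vartheta\in Z\cap2B}d_\vartheta^{-2k-1/2},$$

where the sum is omitted if $N=0$. Choose $p>1$ with $p(D-1/2)<D$. The $L^p$ average of the right side over $B$ is $O(r^{-2k})$. Apply the Fefferman–Phong inequality to $\nabla^jV$. ∎

**Lemma A.2.** Let $Z=-Z$ be nonempty, with at most $2n$ points. Let $0<g<1/2$ and $J\ge1$. There is a smooth even function $0\le\Psi\le1$, equal to one within distance $g$ of $Z$ and zero beyond distance $4n^2e^{2J}g$, such that

$$\|[P,\Psi]V\|\lesssim\frac1J\Big(\|V\|_{H^q}+\sqrt n\,g^{-3/2}\max_Z\big(|V|+|\nabla V|\big)\Big).$$

*Proof.* Set $F=\sum_\vartheta(g/d_\vartheta)^{1/2}$ and $\Psi=\psi_0(-J^{-1}\log F)$. The statements about the values of $\Psi$ are immediate.

The weights $\varpi_\vartheta=(g/d_\vartheta)^{1/2}/F$ sum to one, and $\varpi_\vartheta\le\pi_\vartheta$ by the triangle inequality. Also $|\nabla^kF|/F\lesssim\sum_\vartheta\varpi_\vartheta d_\vartheta^{-k}$. The chain rule and Jensen's inequality give

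$$|\nabla^k\Psi|^2\lesssim J^{-2}\sum_\vartheta\varpi_\vartheta d_\vartheta^{-2k},\qquad1\le k\le q.$$

Consequently,

$$\|[P,\Psi]V\|^2\lesssim J^{-2}\sum_{j=0}^{q-1}\sum_\vartheta\int_{d_\vartheta\ge g}\varpi_\vartheta\,d_\vartheta^{2(j-q)}|\nabla^jV|^2.$$

The parts with $d_\vartheta\ge1/2$ total $O(\|V\|_{H^q}^2)$, since the weights sum to one. In the remaining parts, replace $\varpi_\vartheta$ by $\pi_\vartheta$. Then (A.1) reduces $j=0,1$ to $j=2$, and Lemma A.1 completes the proof. ∎

## Appendix B Proof of Lemma 3.3

Identify $\mathbb S^d$ radially with the boundary of $[-1,1]^{d+1}$, and consider the dyadic cubes $B$ of its faces, with side lengths $l(B)$. Call $B$ *sparse* if its concentric cube of half the side contains fewer than half the expected number of initial directions. By Chernoff's inequality, this has probability at most $\exp(-cn\,l(B)^d)$.

*The event.* Let $\delta_1=(C\log n/n)^{1/d}$. By a union bound, with probability at least $1-1/(2n)$, every cube of side at least $\delta_1$ is not sparse and contains at most twice its expected number of initial directions.

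Let $\Sigma$ be the sum of $l(B)^{2d+3}$ over the sparse cubes of side less than $\delta_1$. Then

$$\mathbb E\Sigma\lesssim\sum_j2^{-j(d+3)}e^{-cn2^{-jd}}\lesssim n^{-2s/d}.$$

Changing one initial direction changes $\Sigma$ by $O(\delta_1^{2d+3})$. McDiarmid's inequality therefore gives $\Sigma\lesssim n^{-2s/d}$, except with probability $\exp(-cn/(\log n)^C)\le1/(2n)$. We work on the intersection of these two events.

*Counting neurons.* Since $|\theta_i-\theta_i(0)|\le2|z_i-z_i(0)|$,

$$\sum_i|\theta_i-\theta_i(0)|^2\lesssim n\delta^{d+2}.\tag{B.1}$$

Consider a cap of radius $r\ge\delta$. The doubled cap initially contains $O(nr^d)$ directions. Any other direction now in the cap has moved by at least $cr$, and (B.1) allows $O(nr^d)$ of these.

*Empty cubes.* Suppose that $B$ is not sparse but contains no current direction. Then at least $cn\,l(B)^d$ directions that started in its interior have moved by at least $c\,l(B)$. For cubes of this kind with disjoint interiors, (B.1) gives $\sum l(B)^{d+2}\lesssim\delta^{d+2}$. Including the sparse cubes, every family of empty cubes with disjoint interiors satisfies

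$$\max l(B)\lesssim\delta,\qquad\sum l(B)^{2d+3}\lesssim n^{-2s/d}+\delta^{2d+3}.\tag{B.2}$$

*Sampling.* Call a cube *resolved* if each of its dyadic subcubes $j_0$ generations below contains a current direction. By Markov's inequality for polynomials, we can fix $j_0=j_0(d)\ge2$ so that, on a resolved cube, every polynomial $\Pi$ of degree less than $s$ satisfies $\sup_B|\Pi|\le2\max_{\theta_i\in B}|\Pi(\theta_i)|$.

The Bramble–Hilbert lemma, including its fractional version [7], provides such a polynomial with $\sup_B|F-\Pi|\lesssim l(B)^{3/2}|F|_{H^s(B)}$. Hence, on a resolved cube,

$$\sup_B|F|\lesssim l(B)^{3/2}|F|_{H^s(B)}+\max_{\theta_i\in B}|F(\theta_i)|.\tag{B.3}$$

The faces are resolved, by (B.2) and $\delta\le c$. Starting from them, subdivide a cube whenever all its children are resolved. This ends in a finite partition into resolved cubes, each containing an empty cube of comparable side. The partition therefore satisfies (B.2).

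The uniform bound now follows from (B.3). For the $L^1$ bound, multiply (B.3) by $l(B)^d$, sum, and apply Cauchy–Schwarz. We use (B.2), the estimates $\sum_B|F|_{H^s(B)}^2\lesssim\|F\|_{H^s}^2$ and $\sum_Bl(B)^{2d}\lesssim\delta^d\le\delta$, and the fact that each direction lies in $O(1)$ cubes of the partition. ∎
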